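\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Optimal Investment under Time-Varying Incomplete Preferences with Singular and Infinite Weights}}
\author{Claude}
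\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an investor whose incomplete preferences are indexed by a random set of tastes, \cite[Xia, 2023]{X} describes the optimal portfolios as the closure of a family of four-way decompositions, one for each finite weight on the tastes. The component that hedges indecisiveness is a boundary integral and requires the weight to have a regular density. We extend this description to weights that may be singular or infinite. The market is complete and Brownian. Utilities have a finite dual value and relative risk aversion bounded above and below. The index sets stay in a compact set along each path, and every taste is sometimes active but almost never on the boundary. We prove that the Pareto-optimal policies are exactly those generated by locally finite weights that exhaust the budget. Their portfolios contain all limits along sequences with uniformly integrable outlays, and form a compact set if the space of tastes is compact. Under Malliavin differentiability of the data and integrability and boundary conditions on the weight, none of which involves a density, we obtain the four-way decomposition. Its fourth component is a boundary-layer limit of Aumann--Shapley marginal costs, and the index sets need not be convex. An example solved in closed form shows that neither singular nor infinite weights can be dispensed with.
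\end{abstract}

\section{Introduction}\label{s:1}

This paper concerns an investor who consumes several goods, trades in a complete Brownian market, and cannot rank all consumption plans. His tastes are the points $i$ of a parameter space $\cR$, each with a utility function $u_i$. At time $s$ only the tastes in a random set $\I_s$ are active. A policy is optimal if no other policy serves one taste better without serving another worse. The task is to find all optimal portfolios and to say what each of them hedges.

The model is due to \cite[Xia, 2023]{X}, where tastes are aggregated by a finite measure $w$. The main result of that paper, its Theorem 4, writes the set of optimal portfolios as the closure of a family of sums $\Pi^{(\theta)}+\Pi^{(H)}+\Pi^{(P)}+\Pi^{(\maltese)}$ indexed by $w$. The summands are a mean--variance portfolio and hedges against market risk, commodity price risk, and movements of $\I$. The last is derived from the Leibniz--Reynolds theorem and integrates a density of $w$ over $\partial\I_s$. It is therefore undefined when, for instance, the boundary crosses an atom of $w$. The closure is not identified, and Section 7 of that paper remarks that it may contain policies belonging to no weight.

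A small illustration shows what a general formula has to capture. Take one good of price one, a zero interest rate, and one asset with zero drift and unit volatility driven by $W$. There are two tastes, each with weight one and marginal utility $c^{-p}$. The first is always active and the second is active when $W_s\ge0$. For suitable initial wealth, optimal consumption is $(1+1_{\{W_s\ge0\}})^{1/p}$, and it is financed by
\begin{equation}\label{1.1}
\Pi_t=(2^{1/p}-1)\int_t^T\mathsf n_{s-t}(W_t)\,\dd s,\qquad \mathsf n_h(x):=\frac{e^{-x^2/(2h)}}{\sqrt{2\pi h}}.
\end{equation}
The whole portfolio hedges indecisiveness, although the pathwise derivative of consumption is almost surely zero. Moreover, the factor $2^{1/p}-1$ is the marginal cost of weight neither before nor after the second taste enters. It is the average $\int_0^1p^{-1}(1+\alpha)^{1/p-1}\dd\alpha$ of these costs.

We make four contributions.
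\begin{itemize}
\item The optimal plans are exactly those generated by locally finite, possibly infinite, weights that exhaust the budget (Theorem \ref{thm:1}).
\item The four-way decomposition holds with no smoothness requirement on the weight and no convexity or full dimensionality of the index sets (Theorem \ref{thm:2}). In two broad classes of models it covers every optimal portfolio.
\item Along sequences with uniformly integrable outlays, the limits of portfolios whose weights have continuous densities are precisely the optimal portfolios (Theorem \ref{thm:3}). Each such limit thus has a weight of its own.
\item In a model of socialization all optimal portfolios are found in closed form. Some come from no absolutely continuous weight, and some from no finite weight (Proposition \ref{pro:2}).
\end{itemize}

The hypotheses are Assumptions \ref{as:1}--\ref{as:3} and, for the decomposition, one of the conditions (a) and (b) in Theorem \ref{thm:2}. Utilities are ordered taste by taste, as in all examples of \cite[Xia, 2023]{X}, and other ordering cones are not treated. Our bounds on relative risk aversion are stronger than the Inada conditions stated there. We also make explicit the integrability and differentiability conditions that are left implicit there.

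\subsection{Literature review}

For multi-utility representations and their scalarization see \cite[Evren and Ok, 2011]{EO} and \cite[Evren, 2014]{E}. Portfolio choice with finitely many fixed criteria is studied in \cite[Hamel and Wang, 2017]{HW} and \cite[Rudloff and Ulus, 2021]{RU}. For a single random utility of several goods, existence and duality are established in \cite[Mostovyi, 2017]{M}, even in incomplete markets. Decomposing an optimal portfolio by the Clark--Ocone formula goes back to \cite[Ocone and Karatzas, 1991]{OK}; see also \cite[Detemple et al., 2003]{DGR}. The first three components of our decomposition are those of \cite[Xia, 2023]{X}.

The closest work on the analytic side is \cite[Pratelli and Trevisan, 2012]{PT}. It extends the Clark--Ocone formula to functionals of bounded variation and, using thin layers around a level set, proves a chain rule for a function of bounded variation of one random variable with a locally bounded density. Such layers also underlie the surface measures of \cite[Bonaccorsi et al., 2016]{BDT}, and \cite[Maini, 2025]{Ma} studies Malliavin differentiability of excursion measures of Gaussian fields. Our functional depends nonlinearly on a continuum of level sets at once, and we assume no density bounds.

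Several ideas are borrowed. Averaging a derivative across a jump is the device of \cite[Vol'pert, 1967]{V} and of the diagonal formula of \cite[Aumann and Shapley, 1974]{AS}. Theorem \ref{thm:1} follows the pattern of complete class theorems in statistics, with infinite weights in the role of improper priors (\cite[Wald, 1950]{Wa} and \cite[Sacks, 1963]{S}). The telescoping step in Lemma \ref{lem:1}(iv) is the ``be the leader'' argument of \cite[Kalai and Vempala, 2005]{KV}.

\subsection{Structure of paper}

Section \ref{s:2} states the model and Section \ref{s:3} determines the optimal plans. Section \ref{s:4} contains the results on portfolios and two examples, and Section \ref{s:5} concludes. The proofs are collected in Appendix \ref{A}.

\section{Problem formulation}\label{s:2}

Let $W$ be an $m$-dimensional Brownian motion on $(\Omega,\mathcal F_T,\PP)$ with augmented natural filtration $(\mathcal F_t)_{t\in[0,T]}$. Processes are progressively measurable. We write $\E_t:=\E[\,\cdot\,|\mathcal F_t]$ and $\MM:=\mathrm{Leb}_{[0,T]}\otimes\PP$. Inequalities, logarithms and exponentials of vectors are componentwise, and $\1$ is a vector of ones. The Malliavin derivative is $\D$, its domain in $L^q$ is $\DD^{1,q}$, and $\|\D F\|$ is the norm in $L^2([0,T];\R^m)$; see \cite[Nualart, 2006]{N}.

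For $F\in L^1$ define $\phi[F]$ by $\E_tF=\E F+\int_0^t\ip{\phi[F]_s}{\dd W_s}$. Convergence in $L^1$ makes these martingales converge uniformly in probability, so
\begin{equation}\label{2.1}
F_k\to F\text{ in }L^1\quad\Longrightarrow\quad\int_0^T|\phi[F_k]_t-\phi[F]_t|^2\dd t\to0\text{ in probability}.
\end{equation}
By \cite[Karatzas et al., 1991]{KOL}, $\phi[F]_t=\E_t[\D_tF]$ holds $\MM$-a.e.\ for every $F\in\DD^{1,1}$.

\subsection{Market setup}

The short rate $r$ is bounded. The $m$ risky assets have an invertible volatility matrix $\sigma$ and a market price of risk $\theta$ with $\int_0^T|\theta_s|^2\dd s<\infty$ a.s. The prices of $n\ge1$ goods form a continuous process $P$ in $\R^n_{++}$. Put
\[
\xi_t:=\exp\Big(-\int_0^t\big(r_s+\tfrac12|\theta_s|^2\big)\dd s-\int_0^t\ip{\theta_s}{\dd W_s}\Big),\qquad y_t:=\xi_tP_t.
\]
Given $X_0>0$, a policy $(c,\Pi)$ with $c\ge0$ is admissible if $\ip Pc+|\sigma^\intercal\Pi|^2$ is a.s.\ integrable in time and the solution of
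\[
\dd X_t=(r_tX_t-\ip{P_t}{c_t})\dd t+\ip{\sigma_t^\intercal\Pi_t}{\theta_t\dd t+\dd W_t}
\]
is nonnegative. A \emph{plan} is a pair $a=(c,X_T)$ of nonnegative consumption and bequest. Its \emph{outlay} and the budget set are
\[
M(a):=\int_0^T\ip{y_s}{c_s}\dd s+\xi_TX_T,\qquad\B:=\{a:\E M(a)\le X_0\}.
\]
As usual in a complete market, every admissible policy yields a plan in $\B$. A plan with $\E M(a)=X_0$ is financed by exactly one admissible portfolio, given by
\begin{equation}\label{2.2}
\xi_tX_t=\E_t\Big[\int_t^T\ip{y_s}{c_s}\dd s+\xi_TX_T\Big],\qquad\xi_t\sigma_t^\intercal\Pi_t=\xi_tX_t\theta_t+\phi[M(a)]_t.
\end{equation}

\subsection{Construction of time-varying incomplete preferences}

The space $\cR$ of tastes is a nonempty, locally compact, separable metric space. Taste $i$ has consumption utility $u_i(s,c)$, and $U$ is the bequest utility. Derivatives refer to $c$. We set $\tilde u_i(s,y):=\sup_c(u_i(s,c)-\ip yc)$ and define $\tilde U$ likewise.

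\begin{assumption}\label{as:1}
(i) $u$ is Borel on $\cR\times[0,T]\times\R^n_{++}$. For each $s$, the functions $u$, $\nabla u$ and $\nabla^2u$ exist and are continuous in $(i,c)$, and $\partial_ju_i>0$. For compact $K\subseteq\cR$, both $u_i(s,\1)$ and $\log\nabla u_i(s,\1)$ are bounded on $K\times[0,T]$.

(ii) There are constants $0<\underline p\le\bar p$ such that, with $\succeq$ the order of symmetric matrices,
\begin{equation}\label{2.3}
|c_k\partial_{jk}u_i|\le\bar p\,\partial_ju_i,\qquad-\nabla^2u_i\succeq\underline p\,\mathrm{diag}(\partial_ju_i/c_j).
\end{equation}
Either $U\equiv0$, or $U\in C^2(\R_{++})$ with $U'>0$ and $\underline p\le-xU''(x)/U'(x)\le\bar p$.

(iii) For every compact $K\subseteq\cR$ and $\lambda>0$,
\[
\E\Big[\int_0^T\Big(|y_s|+\sup_{i\in K}\tilde u_i(s,\lambda y_s)^+\Big)\dd s+\tilde U(\lambda\xi_T)^+\Big]<\infty.
\]
\end{assumption}

Condition (\ref{2.3}) bounds relative risk aversion and does not require additivity across goods. Part (iii) is finiteness of the dual value. On the boundary of the orthant we use the upper semicontinuous concave extension $u_i(s,c):=\lim_{\eps\downarrow0}u_i(s,c+\eps\1)\in[-\infty,\infty)$, and similarly for $U$.

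The active tastes form a process $\I$ of compact, possibly empty, subsets of $\cR$. Their boundaries are taken relative to $\cR$.

\begin{assumption}\label{as:2}
(i) Almost surely, $\bigcup_{s\le T}\I_s$ lies in a compact subset of $\cR$.

(ii) For every $i\in\cR$, $\MM(i\in\partial\I)=0<\MM(i\in\I)$.
\end{assumption}

The last assumption is needed only for the portfolio formula.

\begin{assumption}\label{as:3}
There is a jointly measurable adapted field $\rho_s(i)$, continuous in $i$, with $\I_s=\{\rho_s\le0\}$. There is $\Lambda\in L^2$, $\Lambda\ge1$, such that each of the variables $F=\log\xi_s,\ \log P_{j,s},\ \rho_s(i)$ lies in $\DD^{1,2}$ and satisfies $\|\D F\|\le\Lambda$ a.s.
\end{assumption}

We call $\rho$ a level function and fix jointly measurable versions of the derivatives. Index sets of the form used in \cite[Xia, 2023, Eq.\ (2.2.1)]{X} have a level function as soon as their ingredients are differentiable.

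\begin{proposition}\label{pro:1}
Let $\cR\subseteq\R^d$. Let $I_1,I_2,I_3$ be adapted Hausdorff-continuous processes of nonempty compact convex sets in $\R^d$. Suppose $I_{q,s}=\mathrm{cl}\{Y_{q,k,s}:k\ge1\}$ a.s., where $Y_{q,k,s}\in\DD^{1,2}$ and $\|\D Y_{q,k,s}\|\le\Lambda_0\in L^2$. Let $\tau$ be the first time $s$ at which $\bigcap_{t\le s}I_{2,t}$ has empty interior, and
\[
\breve\I_s:=I_{1,s}+\bigcap_{t\le s\wedge\tau}I_{2,t}+\overline{\mathrm{co}}\bigcup_{t\le s}I_{3,t},\qquad\I_s:=\cR\cap\breve\I_s.
\]
Then $\I$ has a level function with $\rho_s(i)\in\DD^{1,2}$ and $\|\D\rho_s(i)\|\le2\Lambda_0$. If $I_2\equiv\{0\}$, it can be chosen to vanish exactly on the boundary of $\breve\I_s$ in $\R^d$.
\end{proposition}

In \cite[Xia, 2023]{X} the intersection is frozen when it becomes a singleton. That time equals $\tau$ if the intersection keeps an interior until then, as happens when $d=1$ or $I_2\equiv\{0\}$.

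\subsection{Multi-utility maximization}

In accordance with \cite[Xia, 2023, Eq.\ (3.1.2)]{X}, a taste values a plan only while it is active:
\[
V_i(a):=\E\int_0^T1_{\I_s}(i)\Big(u_i(s,c_s)+\frac{U(X_T)}T\Big)\dd s,\qquad 0\cdot(-\infty):=0.
\]
By Assumption \ref{as:1}(iii), $V_i$ is well defined and bounded above on $\B$.

\begin{definition}
A plan $a\in\B$ is maximal if no $a'\in\B$ has $V_i(a')\ge V_i(a)$ for all $i$ with strict inequality for some $i$. An optimal investment policy is the portfolio of an admissible policy whose plan is maximal.
\end{definition}

\section{Solution: Scalarization}\label{s:3}

For a finite, compactly supported measure $\nu\ne0$ on $\cR$ put $u_\nu:=\int u_i\,\nu(\dd i)$. The demand $\psi_s(y,\nu)$ and the risk tolerance $\gamma_s(y,\nu)$ at prices $y\in\R^n_{++}$ are defined by
\[
\nabla u_\nu(s,\psi_s(y,\nu))=y,\qquad\gamma_s(y,\nu):=\big(-\nabla^2u_\nu(s,\psi_s(y,\nu))\big)^{-1}y.
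\]
They exist uniquely by Lemma \ref{lem:1}, and both are set to zero for $\nu=0$.

A \emph{weight} is a nonnegative Borel measure $w$ on $\cR$ that is finite on compact sets. With $w_s:=w|_{\I_s}$ it generates the plan $a^w$ given by
\begin{equation}\label{3.1}
c^w_s:=\psi_s(y_s,w_s),\qquad X^w_T:=(U')^{-1}(\xi_T/N),\qquad N:=\frac1T\int_0^Tw_s(\cR)\dd s.
\end{equation}
The risk tolerances of this plan are $\gamma_s:=\gamma_s(y_s,w_s)$ and $\Gamma:=-U'(X_T^w)/U''(X_T^w)$. If $N=0$ or $U\equiv0$ we set $X^w_T=\Gamma=0$. The Lagrange multiplier has been absorbed into $w$, so weights are normalized by cost:
\[
M^w:=M(a^w),\qquad\W:=\{w:\E M^w=X_0\}.
\]
This normalization also makes sense for weights of infinite mass.

\begin{theorem}\label{thm:1}
Under Assumptions \ref{as:1} and \ref{as:2}, the set $\W$ is nonempty and the maximal plans are exactly the plans $a^w$ with $w\in\W$.
\end{theorem}

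By comparison, \cite[Xia, 2023, Thm.\ 2]{X} uses restrictions of one finite measure and concludes that the resulting plans are weakly maximal. Here they are maximal, and Proposition \ref{pro:2} shows that infinite weights are needed for the converse.

\section{Optimal investment}\label{s:4}

For $w\in\W$, let $\Pi^w$ be the portfolio financing $a^w$ and $X^w$ its wealth process.

\subsection{Portfolio structure}

Let the tastes enter in the order given by $\rho$, with tastes on the same level entering proportionally. The weight present at level $x\in\R$ and stage $\alpha\in[0,1]$ is
\[
w_s^{x,\alpha}:=w|_{\{\rho_s<x\}}+\alpha\,w|_{\{\rho_s=x\}}.
\]
Replacing $w_s$ by $w_s^{x,\alpha}$ in (\ref{3.1}) gives a plan $a^{x,\alpha}=(c^{x,\alpha},X_T^{x,\alpha})$ with risk tolerances $\gamma^{x,\alpha}$ and $\Gamma^{x,\alpha}$. It is defined whenever these measures are a.s.\ carried by a common compact set, in particular for $x\le0$. Note that $a^{0,1}=a^w$. The \emph{Aumann--Shapley cost} of taste $i$ is the average marginal outlay caused by its entry:
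\begin{equation}\label{4.1}
\Delta_s(i):=\int_0^1\Big(\ip{\gamma_s^{x,\alpha}}{\nabla u_i(s,c_s^{x,\alpha})}+\frac1T\Gamma^{x,\alpha}U'(X_T^{x,\alpha})\Big)\dd\alpha\,\bigg|_{x=\rho_s(i)}.
\end{equation}
A product with zero risk tolerance is read as zero. For $t\le s$ define the outward velocity of the level sets and the sensitivity of the state price density by
\[
v_{t,s}(i):=-\D_t\rho_s(i),\qquad H_{t,s}:=-\D_t\log\xi_s-\theta_t.
\]

\begin{theorem}\label{thm:2}
Let Assumptions \ref{as:1}--\ref{as:3} hold.

(i) The set of optimal investment policies is $\{\Pi^w:w\in\W\}$.

(ii) Let $w\in\W$ satisfy one of the following conditions.
\begin{itemize}
\item[(a)] $\MM(\rho(i)=0)=0$ for $w$-a.e.\ $i$, and $\E[\Lambda M^w]<\infty$. In this case let $A_\eps:=(-\eps,0]$.
\item[(b)] For some $x_0>0$, the set $\mathrm{supp}\,w\cap\bigcup_s\{\rho_s\le x_0\}$ is a.s.\ relatively compact and $\E[\Lambda M(a^{x_0,1})]<\infty$. In this case let $A_\eps:=(0,\eps]$ for $\eps\le x_0$.
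\end{itemize}
Then $\Pi^w=\Pi^{(\theta)}+\Pi^{(H)}+\Pi^{(P)}+\Pi^{(\maltese)}$, $\MM$-a.e., where
\begin{align}
\xi_t\sigma_t^\intercal\Pi_t^{(\theta)}&=\theta_t\,\E_t\Big[\int_t^T\ip{y_s}{\gamma_s}\dd s+\xi_T\Gamma\Big],\nonumber\\
\xi_t\sigma_t^\intercal\Pi_t^{(H)}&=\E_t\Big[\int_t^T\ip{y_s}{\gamma_s-c_s^w}H_{t,s}\dd s+\xi_T(\Gamma-X_T^w)H_{t,T}\Big],\nonumber\\
\xi_t\sigma_t^\intercal\Pi_t^{(P)}&=\E_t\Big[\int_t^T\sum_{j=1}^ny_{j,s}(c^w_{j,s}-\gamma_{j,s})\,\D_t\log P_{j,s}\,\dd s\Big],\nonumber\\
\xi_t\sigma_t^\intercal\Pi_t^{(\maltese)}&=\lim_{\eps\downarrow0}\E_t\Big[\int_t^T\frac1\eps\int_{\{\rho_s\in A_\eps\}}\Delta_s(i)\,v_{t,s}(i)\,w(\dd i)\,\dd s\Big].\label{4.2}
\end{align}
All these conditional expectations are finite $\MM$-a.e., and the limit exists in $\MM$-measure.

(iii) If $\Lambda$ is bounded and $\MM(\rho(i)=0)=0$ for all $i$, then every $w\in\W$ satisfies (a). If $\cR$ is compact and $\sup_s\E[\xi_s^q+\sum_jP_{j,s}^q]<\infty$ for all $q\in\R$, then every $w\in\W$ satisfies (b).
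\end{theorem}

The first three components do not involve $\rho$, so the limit (\ref{4.2}) depends neither on the level function nor on the side of the layer. They coincide with the first three components in \cite[Xia, 2023, Thm.\ 4]{X}. Hence (\ref{4.2}) equals the fourth component found there whenever that formula is valid. In general, however, the limit cannot be moved inside the expectation. In (\ref{1.1}) the layer average tends to zero $\MM$-a.e., while the hedge is positive.

The next result explains why part (i) needs no closure. Write $\Pi^k\to\Pi$ if $\int_0^T|\sigma_t^\intercal(\Pi^k_t-\Pi_t)|^2\dd t\to0$ in probability.

\begin{theorem}\label{thm:3}
Let Assumptions \ref{as:1} and \ref{as:2} hold.

(i) If $w_k\in\W$ and $(M^{w_k})$ is uniformly integrable, then there is $w\in\W$ such that $M^{w_k}\to M^w$ in $L^1$ and $\Pi^{w_k}\to\Pi^w$ along a subsequence.

(ii) If $\cR$ is compact, then $\{\Pi^w:w\in\W\}$ is compact for this convergence. In particular, it is closed under convergence in $\MM$-measure.

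(iii) Let $w_0$ be a weight of full support. For every $w\in\W$ there are $w_k\in\W$ with continuous, compactly supported densities relative to $w_0$ such that $M^{w_k}\to M^w$ in $L^1$ and $\Pi^{w_k}\to\Pi^w$.
\end{theorem}

The integrand $\Delta v$ in (\ref{4.2}) does not depend on $\eps$. The limit can therefore be evaluated, for index sets of any shape, when one noise acts only on the extent of indecisiveness.

\begin{corollary}\label{cor:1}
Let $\cR$ be compact and $U\equiv0$. Let Assumptions \ref{as:1} and \ref{as:3} hold with constant $\Lambda$ and $|v_{t,s}(i)|\le\Lambda$. Suppose $\rho_s(i)=\rho_s^\circ(i)-W_{m,s}$, where $\rho^\circ$, $\xi$ and $P$ depend only on the first $m-1$ coordinates of $W$. Then Theorem \ref{thm:2} applies to every $w\in\W$, and
\[
\xi_t\sigma_t^\intercal\Pi_t^{(\maltese)}=\E_t\Big[\int_t^T\int_\cR\mathsf n_{s-t}\big(\rho_s^\circ(i)-W_{m,t}\big)\Delta_s(i)\,v_{t,s}(i)\,w(\dd i)\,\dd s\Big].
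\]
\end{corollary}

\subsection{Examples revisited}

In both examples $m=1$, $n=2$, $P\equiv\1$, and $r$ and $\beta$ are constant. We fix $\lambda>0$ and a continuous, positive, bounded attention function $\chi$, and write $W_s^\uparrow:=\max_{t\le s}W_t$.

\medskip
\textbf{Example 1. (Socialization)}\quad We take the data of \cite[Xia, 2023, Ex.\ 2]{X}, keeping the whole index interval instead of its two endpoints. Thus $\sigma>0$ and $\theta\ne0$ are constant, $U\equiv0$, $\cR=\R_+$, and
\[
\I_s=[0,1+\lambda W_s^\uparrow],\qquad u_i(s,c)=\frac{\chi_i(c_1^{1-p}-1)+c_2^{1-p}-1}{e^{\beta s}(1-p)},\qquad0<p\ne1.
\]
Assumptions \ref{as:1}--\ref{as:3} hold with $\rho_s(i)=(i-1)/\lambda-W_s^\uparrow$ and constant $\Lambda$, and every $w\in\W$ satisfies (a). Consumption expenditure equals $\zeta_sG(W_s^\uparrow)$, where
\[
\zeta_s:=(e^{\beta s}\xi_s)^{-1/p},\qquad G(x):=\Big(\int_{[0,1+\lambda x]}\chi\,\dd w\Big)^{1/p}+w([0,1+\lambda x])^{1/p}.
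\]
Put $b:=(1/p-1)\theta$ and $\kappa:=\beta/p+(1-1/p)(r+\theta^2/2)-b^2/2$. For $z\ge0$ let
\[
k_h(z):=\int_0^h\!\!\int_0^\infty\sqrt{\frac2{\pi s^3}}\,(z+x)\exp\Big(-\frac{(z+x)^2}{2s}+b(z-x)-\frac{b^2s}2-\kappa s\Big)\dd x\,\dd s.
\]

\begin{proposition}\label{pro:2}
In Example 1 the optimal investment policies are
\begin{equation}\label{4.3}
\Pi_t^w=\frac\theta{p\sigma}X_t^w+\frac{\zeta_t}\sigma\int_{[W_t^\uparrow,\infty)}k_{T-t}(x-W_t)\,\dd G(x),\qquad w\in\W.
\end{equation}
If $w$ is not absolutely continuous on $(1,\infty)$, then no absolutely continuous weight in $\W$ has the portfolio $\Pi^w$. If $w$ is infinite, then no finite weight in $\W$ has the portfolio $\Pi^w$. Both cases occur, since $\W$ contains a multiple of $\delta_0+\delta_2$ and a multiple of Lebesgue measure.
\end{proposition}

The second term in (\ref{4.3}) is positive as long as some weight lies beyond the current index interval. Replacing $\dd G(x)$ by $G'(x)\dd x$ would lose the entire contribution of the singular part of $w$.

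\medskip
\textbf{Example 2. (Socialization and market volatility)}\quad As in \cite[Xia, 2023, Ex.\ 3]{X}, let $\log\sigma$ be a nondegenerate Ornstein--Uhlenbeck process and $\theta=(\mu-r)/\sigma$ with $\mu$ constant. Take
\[
\cR=\R_+\times(1,\infty),\qquad\I_s=[0,1+\lambda W_s^\uparrow]\times[\sigma_s+1,\sigma_s+2].
\]
The utilities are as above with $\chi_{i_1}$ and $p_{i_2}$ in place of $\chi_i$ and $p$, where $p$ is continuous with values in a compact subset of $(1,\infty)$. The bequest utility has constant relative risk aversion greater than one.

Assumption \ref{as:1} holds because the utilities are bounded above. The level function
\[
\rho_s(i)=\max\big\{i_1-1-\lambda W_s^\uparrow,\ |i_2-\sigma_s-\tfrac32|-\tfrac12\big\}
\]
has $\MM(\rho(i)=0)=0$ because $W_s^\uparrow$ and $\sigma_s$ have no atoms. It has $\MM(\rho(i)<0)>0$ because Wiener measure has full support. This gives Assumption \ref{as:2}. Since
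\[
\D\log\xi_s=-\theta1_{[0,s]}-\int_0^s\D\theta_t\,(\dd W_t+\theta_t\dd t),
\]
the Burkholder--Davis--Gundy inequality gives Assumption \ref{as:3} with a $\Lambda$ having all moments. For finite $w$, the first-order conditions bound $M^w$ by a multiple of $1+\int_0^T\xi_s^q\dd s+\xi_T^q$ for some $q\in(0,1)$. Hence $M^w\in L^{1/q}$ and (a) holds. Theorem \ref{thm:2} thus decomposes $\Pi^w$ for every finite $w\in\W$. This includes weights with a point mass in the risk-aversion coordinate, which are the kind used in the numerical section of \cite[Xia, 2023]{X}.

\section{Conclusions}\label{s:5}

Under our assumptions, weights normalized by cost parameterize all optimal policies. They also account for the limits of optimal portfolios along sequences with uniformly integrable outlays. The four-way decomposition extends to singular and infinite weights after two changes. The boundary integral is formed after conditioning, and the marginal cost of a taste is averaged over its entry. Incomplete markets, unbounded relative risk aversion, and index sets whose boundary rests on a fixed taste are not covered by Theorem \ref{thm:1} and remain to be studied.

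\appendix
\section{Mathematical proofs}\label{A}

\noindent\textbf{Proposition \ref{pro:1}}
\begin{proof}
The class $\{F\in\DD^{1,2}:\|\D F\|\le\Lambda'\}$, with $\Lambda'\in L^2$, is stable under countable suprema and infima that are a.s.\ finite. Indeed, finite maxima stay in the class. The Poincar\'e inequality bounds their variances, and their a.s.\ convergence then bounds their means. So they converge weakly in $\DD^{1,2}$, and the class is closed and convex.

In particular, for a unit vector $e$ the support function $h_{q,s}(e)=\sup_k\ip e{Y_{q,k,s}}$ is in the class with $\Lambda'=\Lambda_0$. Define
\begin{gather*}
\rho^{(1)}_s(x):=\sup_{|e|=1}\Big(\ip ex-h_{1,s}(e)-\sup_{t\le s}h_{3,t}(e)\Big),\qquad g_s(x):=\sup_{t\le s}\sup_{|e|=1}\big(\ip ex-h_{2,t}(e)\big),\\
\varrho_s:=-\inf_xg_s(x),\qquad\rho_s^{(2)}(x):=\max\Big\{g_0(x),\ \sup_{t\le s}\min\{g_t(x),\varrho_t\}\Big\}.
\end{gather*}
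The function $\rho_s^{(1)}$ is the signed distance to $I_{1,s}+\overline{\mathrm{co}}\bigcup_{t\le s}I_{3,t}$, and we take it as $\rho_s$ when $I_2\equiv\{0\}$.

In general, $\{g_s\le0\}=\bigcap_{t\le s}I_{2,t}$. The process $\varrho$ is continuous and nonincreasing, and it is positive exactly when this intersection has an interior, that is, before $\tau$. By continuity of $g$ in time, $\{\rho_s^{(2)}\le0\}=\{g_{s\wedge\tau}\le0\}$. Put
\[
\rho_s(i):=\inf_{x\in\R^d}\max\{\rho_s^{(1)}(i-x),\rho_s^{(2)}(x)\}.
\]
The infimum is attained by coercivity, so $\{\rho_s\le0\}=\breve\I_s$. The field $\rho$ is adapted and continuous in $(s,i)$. All suprema and infima above may be restricted to countable dense sets, which gives $\|\D\rho_s(i)\|\le2\Lambda_0$.
\end{proof}

The theorems rest on three lemmas. In the first, $s$ is fixed and suppressed. Measures $\nu$ are finite and compactly supported, with mass $|\nu|$, and $\tilde u_\nu(y):=\sup_c(u_\nu(c)-\ip yc)$. Put $L:=n!\,\bar p^{\,n-1}/\underline p^{\,n}$ and
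\[
\Phi(y,\nu):=\ip y{\psi(y,\nu)},\qquad\varphi(y,\nu,i):=\ip{\gamma(y,\nu)}{\nabla u_i(\psi(y,\nu))},
\]
with $\varphi=0$ for $\nu=0$. For a Borel function $\rho$ write $\nu^{x,\alpha}:=\nu|_{\{\rho<x\}}+\alpha\nu|_{\{\rho=x\}}$.

The bequest is the special case with one good, price $\xi_T$, taste space $[0,T]\times\cR$, utility $U$ for every taste, and measure $T^{-1}w_s(\dd i)\dd s$. Each statement about $\Phi$ therefore holds for $\xi_TX_T$ as well. If $U\equiv0$, all bequest terms are to be omitted.

\begin{lemma}\label{lem:1}
(i) For $\nu\ne0$ the demand is well defined, $|\gamma_j|\le L\psi_j$, and
\begin{equation}\label{A.1}
|\log\psi(y,\nu)-\log c|_\infty\le L\,|\log y-\log\nabla u_\nu(c)|_\infty,\qquad c\in\R^n_{++}.
\end{equation}
Moreover $\nabla_y\Phi=\psi-\gamma$, and the derivative of $\Phi$ along a segment of measures with direction $\kappa$ is $\int\varphi(y,\nu,i)\kappa(\dd i)$. The map $\lambda\mapsto\Phi(y,\lambda\nu)$ is strictly increasing and is at most $\lambda^L\Phi(y,\nu)$ for $\lambda\ge1$.

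(ii) Restrict $\nu$ to measures on a fixed compact set, with the weak topology. Then $\psi$ and $\gamma$ are continuous in $(y,\nu)$, also at $\nu=0$. Uniformly in $s$ and locally uniformly in $y\in\R^n_{++}$, we have $\Phi\to0$ as $|\nu|\to0$ and $\Phi\to\infty$ as $|\nu|\to\infty$, and $\log\psi$ is bounded when $\log|\nu|$ is.

(iii) If $\nu\le\nu'$, then $\Phi(y,\nu)\le2^{L+1}\Phi(y,\nu')$.

(iv) For every Borel function $\rho$, with $C:=nL2^{n\bar p+L+2}$,
\[
\int\!\!\int_0^1|\varphi(y,\nu^{\rho(i),\alpha},i)|\,\dd\alpha\,\nu(\dd i)\le C\,\Phi(y,\nu).
\]
\end{lemma}

\begin{proof}
(i) The conditions (\ref{2.3}) are linear in $u$, so $u_\nu$ satisfies them. The map $x\mapsto\log\nabla u_\nu(e^x)$ has Jacobian $-R$, where $R_{jk}=-c_k\partial_{jk}u_\nu/\partial_ju_\nu$ at $c=e^x$. We have $|R_{jk}|\le\bar p$ and $\det R\ge\underline p^n$. By Cramer's rule, $R^{-1}$ has operator norm at most $L$ for $|\cdot|_\infty$. Hadamard's theorem states that a $C^1$ map of $\R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism of $\R^n$. This gives $\psi$ and (\ref{A.1}). The bound on $\gamma$ follows from $\gamma=\mathrm{diag}(\psi)R^{-1}\1$.

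The derivatives of $\Phi$ come from implicit differentiation of $\nabla u_\nu(\psi)=y$. In the direction $\kappa=\nu$ the derivative is $\ip\gamma y>0$. The last bound is (\ref{A.1}) for $\lambda\nu$ with $c=\psi(y,\nu)$.

(ii) Continuity at $(y,\nu)$ with $\nu\ne0$ follows by applying (\ref{A.1}) at nearby points with $c=\psi(y,\nu)$, and then using the continuity of the Hessians. Taking $c=\1$ bounds $\log\psi$. For $z>0$, concavity gives
\[
\ip{y-\nabla u_\nu(z\1)}{\psi-z\1}\le0.
\]
For small $|\nu|$ we have $\nabla u_\nu(z\1)\le y/2$, and hence $\Phi\le2z\ip y\1$. For large $|\nu|$ we have $\nabla u_\nu(z\1)>y$, and hence $\psi_j\ge z$ for some $j$. Since $z$ is arbitrary, both limits follow, as does continuity at $\nu=0$. Uniformity comes from Assumption \ref{as:1}(i) and (\ref{2.3}).

(iii) Assume $\nu\ne0$ and let $c'=\psi(y,\nu')$. Then $\nabla u_\nu(c')\le y$, so $u_\nu(c)\le u_\nu(c+c')\le u_\nu(c')+\ip yc$ for all $c$. With $\hat c=\psi(2y,\nu)$ we get
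\[
\tilde u_\nu(2y)+\ip y{\hat c}\le\tilde u_\nu(y)\le u_\nu(c')\le\tilde u_\nu(2y)+2\ip y{c'}.
\]
It remains to note that $\hat c\ge2^{-L}\psi(y,\nu)$ by (\ref{A.1}).

(iv) Assume $\nu\ne0$. Let $\hat\nu:=\nu\otimes\mathrm{Leb}_{[0,1]}$ and $Q(i,\alpha):=|\nu^{\rho(i),\alpha}|$. This is the distributional transform of $\rho$, so it maps $\hat\nu$ to Lebesgue measure on $[0,|\nu|]$ (\cite[R\"uschendorf, 2009]{R}). Let $\nu_z$ be the first marginal of $\hat\nu|_{\{Q\le z\}}$. These measures increase with $z$ and have mass $z$, so they are continuous in total variation. The measure $\nu_{Q(i,\alpha)}$ dominates $\nu^{\rho(i),\alpha}$ and has the same mass, so the two are equal.

Fix $k$ and put $z_l=l|\nu|/k$. For $1\le l\le k$ let $\kappa_l=\nu_{z_l}-\nu_{z_{l-1}}$ and $c^l=\psi(y,\nu_{z_l})$. Since $c^l$ attains $\tilde u_{\nu_{z_l}}(y)$,
\[
\tilde u_{\nu_{z_l}}(y)\le\tilde u_{\nu_{z_{l-1}}}(y)+u_{\kappa_l}(c^l).
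\]
The conjugate for the zero measure vanishes, so summing gives $\tilde u_\nu(y)\le\sum_lu_{\kappa_l}(c^l)$.

By (iii), the bundle with components $\bar c_j:=2^{L+2}\Phi(y,\nu)/y_j$ dominates every $2c^l$. Concavity and (\ref{2.3}) give $u_i(2c)-u_i(c)\ge\ip c{\nabla u_i(2c)}\ge2^{-n\bar p}\ip c{\nabla u_i(c)}$. Therefore
\[
2^{-n\bar p}\sum_l\ip{c^l}{\nabla u_{\kappa_l}(c^l)}\le\sum_l\big(u_{\kappa_l}(\bar c)-u_{\kappa_l}(c^l)\big)\le u_\nu(\bar c)-\tilde u_\nu(y)\le\ip y{\bar c}.
\]
The right side equals $n2^{L+2}\Phi(y,\nu)$. The first sum is $\int\ip c{\nabla u_i(c)}\dd\hat\nu$, where $c=c^l$ on $\{z_{l-1}<Q\le z_l\}$. As $k\to\infty$, this $c$ tends $\hat\nu$-a.e.\ to $\psi(y,\nu^{\rho(i),\alpha})$. Fatou's lemma and $|\varphi|\le L\ip\psi{\nabla u_i(\psi)}$ complete the proof.
\end{proof}

Weights carry the vague topology. It is metrizable, and a family that is uniformly bounded on each compact set is relatively compact.

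\begin{lemma}\label{lem:2}
(i) If $w_k\to w$, then $c^{w_k}\to c^w$ $\MM$-a.e., and $X_T^{w_k}\to X_T^w$ and $M^{w_k}\to M^w$ a.s.

(ii) The set $\W_{\le}:=\{w:\E M^w\le X_0\}$ is compact.

(iii) Let $K$ be compact and $z<\infty$. The processes $\Phi_s(y_s,\nu)$, with $\nu$ carried by $K$ and $|\nu|\le z$, have a common $\MM$-integrable bound. The outlays of all such weights have a common integrable bound. Every nonzero compactly supported weight has exactly one positive multiple in $\W$.
\end{lemma}

\begin{proof}
(i) Assumption \ref{as:2}(ii) and Fubini's theorem give $w(\partial\I_s)=0$, $\MM$-a.e. At such points $w_k|_{\I_s}\to w|_{\I_s}$ weakly, and Lemma \ref{lem:1}(ii) gives convergence of consumption. On almost every path, all these measures lie on one compact set and have bounded mass, and $y$ stays in a compact subset of $\R^n_{++}$. Bounded convergence in $s$ gives the other two claims.

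(ii) Closedness follows from (i) and Fatou's lemma. By Assumption \ref{as:2}(ii), each $i$ has a neighborhood $O$ with $\MM(O\subseteq\I)>0$. If $w_k(O)\to\infty$, then $\ip y{c^{w_k}}\to\infty$ on that set by Lemma \ref{lem:1}(ii), so $\E M^{w_k}\to\infty$. Thus $\W_\le$ is uniformly bounded on $O$, and hence on every compact set.

(iii) Let $\nu\ne0$, $\pi=\nu/|\nu|$ and $c=\psi(y,z\pi)=\psi(y/z,\pi)$. Then $\Phi(y,\nu)\le\ip yc$ and
\[
\frac{\ip yc}{2z}\le\tilde u_\pi\Big(\frac y{2z}\Big)-\tilde u_\pi\Big(\frac yz\Big)\le\sup_{i\in K}\tilde u_i\Big(\frac y{2z}\Big)^++\sup_{i\in K}|u_i(\1)|+\frac{\ip y\1}z.
\]
Assumption \ref{as:1} and $\E\xi_T<\infty$ give the two bounds. For nonzero compactly supported $w$ we have $\MM(w(\I)>0)>0$. By Lemma \ref{lem:1}, $\lambda\mapsto\E M^{\lambda w}$ is then finite, continuous and strictly increasing from $0$ to $\infty$.
\end{proof}

\noindent\textbf{Theorem \ref{thm:1}}
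\begin{proof}
The set $\W$ is nonempty by Lemma \ref{lem:2}(iii). Fix a constant, strictly positive plan $a^0\in\B$. All values $V_i(\eps a^0)$ with $\eps>0$ are finite.

\emph{Step 1.} We claim that if $w\in\W$, then $V_i(a^w)$ is finite for $w$-a.e.\ $i$, and
\begin{equation}\label{A.2}
a\in\B,\quad\int\big(V_i(a)-V_i(a^w)\big)w(\dd i)\ge0\quad\Longrightarrow\quad a=a^w.
\end{equation}
By Fubini's theorem, for $w$-a.e.\ $i$ we have $w(\I_s)>0$ and $N>0$ almost everywhere on $\{i\in\I_s\}$. For such $i$ put
\[
\ell_i(a):=\E\int_0^T1_{\I_s}(i)\Big(\ip{\nabla u_i(s,c_s^w)}{c_s}+\frac{U'(X_T^w)X_T}T\Big)\dd s.
\]
Tonelli's theorem and (\ref{3.1}) give $\int\ell_i(a)\,w(\dd i)\le X_0=\int\ell_i(a^w)\,w(\dd i)$. Concavity gives
\[
V_i(a)\le V_i(a^w)+\ell_i(a)-\ell_i(a^w)\quad\text{for $w$-a.e.\ }i.
\]
Taking $a=a^0$ proves finiteness. Under the hypothesis of (\ref{A.2}), this inequality is an equality for $w$-a.e.\ $i$. Strict concavity then gives $c=c^w$ where $w(\I_s)>0$ and, if $U\not\equiv0$, $X_T=X_T^w$ where $N>0$. These parts of $a$ already cost $X_0$, so $a$ vanishes elsewhere, as does $a^w$. This proves (\ref{A.2}), and in particular $a^w$ is maximal.

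\emph{Step 2.} Each $V_i$ is upper semicontinuous on $\B$ under a.e.\ convergence. Indeed, $u_i(s,c_s)^+\le\tilde u_i(s,\lambda y_s)^++\lambda\ip{y_s}{c_s}$ for every $\lambda>0$, and the last term has integral at most $\lambda X_0$. So these positive parts are uniformly integrable over $\B$, and the same holds for $U(X_T)^+$. Fatou's lemma applies.

\emph{Step 3.} Let $a\in\B$, and let $J$ be a nonempty finite set of tastes with $V_i(a)>-\infty$. We find $w\in\W$ with $V_i(a^w)\ge V_i(a)$ on $J$.

A sequence of nonnegative measurable functions on a finite measure space has forward convex combinations that converge a.e.\ in $[0,\infty]$ (\cite[Delbaen and Schachermayer, 1994, Lemma A1.1]{DS}). By Fatou's lemma, such limits of plans in $\B$ belong to $\B$. Together with concavity and Step 2, this shows that $\min_{i\in J}(V_i(\cdot)-V_i(a))$ attains its maximum $\delta\ge0$ at some $\hat a\in\B$. The convex set
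\[
\{x\in\R^J:\ x_i\le V_i(a')-V_i(a)\text{ for all }i\in J,\text{ for some }a'\in\B\}
\]
does not meet $(\delta,\infty)^J$. Separation gives a probability vector $\pi$ on $J$ such that
\[
\sum_i\pi_iV_i(a')\le\delta+\sum_i\pi_iV_i(a)\le\sum_i\pi_iV_i(\hat a)
\]
for all $a'\in\B$ with finite values on $J$. Applying this to $(1-\eps)a'+\eps a^0$ and using concavity extends it to all $a'\in\B$. Let $w$ be the multiple of $\pi$ that lies in $\W$. Taking $a'=a^w$, we obtain $\hat a=a^w$ from (\ref{A.2}).

\emph{Step 4.} Let $a$ be maximal. The sets $\{w\in\W_\le:V_i(a^w)\ge V_i(a)\}$, $i\in\cR$, are closed by Step 2 and Lemma \ref{lem:2}(i). They have the finite intersection property by Step 3. By compactness they have a common element $w$.

Suppose $\E M^w<X_0$. Then $a^w+\eps a^0\in\B$ for small $\eps>0$. This plan has finite values, which strictly exceed those of $a^w$ because $\MM(i\in\I)>0$. That contradicts the maximality of $a$, so $w\in\W$. Maximality now gives $V_i(a)=V_i(a^w)$ for all $i$, and $a=a^w$ by (\ref{A.2}).
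\end{proof}

The third lemma says that averaging over the level restores Malliavin differentiability, whatever the measure.

\begin{lemma}\label{lem:3}
Let $\nu$ be a finite measure on a standard Borel space, and give $\mathcal M:=\{\mu:0\le\mu\le\nu\}$ the total variation norm. Let $f$ be a bounded function on $\R^n\times\mathcal M$ with a bounded, jointly continuous gradient $\nabla_zf$. Suppose that
\[
f(z,\mu')-f(z,\mu)=\int_0^1\!\!\int f'\big(z,\mu+\alpha(\mu'-\mu),i\big)(\mu'-\mu)(\dd i)\,\dd\alpha,
\]
where $f'$ is bounded, measurable in $i$ and continuous in $(z,\mu)$. Let $Z_1,\dots,Z_n$ and all $\rho(i)$ lie in $\DD^{1,2}$, with $\rho$ and $\D\rho$ jointly measurable and $\|\D\rho(i)\|\le\Lambda\in L^2$. For a bounded interval $A=(x_1,x_2]$, the variable $F:=\int_Af(Z,\nu^{x,1})\dd x$ lies in $\DD^{1,2}$, and
\[
\D F=\sum_j\int_A\partial_{z_j}f(Z,\nu^{x,1})\dd x\;\D Z_j-\int_{\{\rho\in A\}}\int_0^1f'(Z,\nu^{\rho(i),\alpha},i)\,\dd\alpha\;\D\rho(i)\,\nu(\dd i).
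\]
\end{lemma}

\begin{proof}
Compose $\rho$ with a bounded, smooth, increasing, $1$-Lipschitz function that is the identity near $[x_1,x_2]$. This changes neither side, so we may assume that $\rho$ is bounded. It is then an element of $\DD^{1,2}(L^2(\nu))$.

Let $S$ be smooth and nondecreasing, with $S=0$ on $(-\infty,-1]$ and $S=1$ on $[0,\infty)$. For $\delta>0$ and $g\in L^2(\nu)$ put
\[
\mu^\delta_x:=S\Big(\frac{x-g}\delta\Big)\nu,\qquad F_\delta(z,g):=\int_Af(z,\mu_x^\delta)\dd x.
\]
By dominated convergence, $F_\delta$ has a bounded continuous G\^ateaux gradient on $\R^n\times L^2(\nu)$, so it is of class $C^1$. Its gradient in $g$ is the function
\begin{align*}
i\mapsto{}&-\int_Af'(z,\mu_x^\delta,i)\frac1\delta S'\Big(\frac{x-g(i)}\delta\Big)\dd x\\
&=-\int_{-1}^01_A(g(i)+\delta\beta)\,f'(z,\mu^\delta_{g(i)+\delta\beta},i)\,S'(\beta)\dd\beta,
\end{align*}
which is bounded by $\sup|f'|$ for all $\delta$.

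Let $\delta\downarrow0$. Then $\mu_x^\delta\to\nu|_{\{g\le x\}}$ in total variation. For $\beta\in(-1,0)$ we have $1_A(g(i)+\delta\beta)\to1_A(g(i))$ and, again in total variation,
\[
\mu^\delta_{g(i)+\delta\beta}=S\Big(\beta+\frac{g(i)-g}\delta\Big)\nu\ \longrightarrow\ \nu|_{\{g<g(i)\}}+S(\beta)\,\nu|_{\{g=g(i)\}}.
\]
Apply the ordinary chain rule to $F_\delta(Z,\rho)$. By dominated convergence and the substitution $\alpha=S(\beta)$, this variable and its derivative converge in $L^2$ to $F$ and to the stated expression. Since $\D$ is closed, the lemma follows.
\end{proof}

\noindent\textbf{Theorem \ref{thm:2}}
\begin{proof}
Part (i) follows from Theorem \ref{thm:1} and (\ref{2.2}). For (ii), put $x_0=0$ in case (a). In both cases let $\bar M:=M(a^{x_0,1})$ and $\bar\Phi_s:=\Phi_s(y_s,w_s^{x_0,1})$, so that $\E[\Lambda\bar M]<\infty$. Below, $C$ denotes constants that do not depend on $s$, $\omega$, $k$ or $\eps$. Lemma \ref{lem:1}(iii) and (iv), applied to consumption and to the bequest, give
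\begin{equation}\label{A.3}
\sup_{x\le x_0}M(a^{x,1})\le C\bar M,\qquad\int_0^T\!\!\int_{\{\rho_s\le x_0\}}|\Delta_s(i)|\,w(\dd i)\,\dd s\le C\bar M.
\end{equation}

\emph{Step 1.} We show that $M^\eps:=\eps^{-1}\int_{A_\eps}M(a^{x,1})\dd x$ lies in $\DD^{1,1}$, with
\begin{equation}\label{A.4}
\D_tM^\eps=\frac1\eps\int_{A_\eps}\Theta_t^x\,\dd x+B_t^\eps.
\end{equation}
Here $B_t^\eps$ is the expression inside the conditional expectation in (\ref{4.2}), and
\[
\Theta_t^x:=\int_t^T\sum_jy_{j,s}\big(c_{j,s}^{x,1}-\gamma_{j,s}^{x,1}\big)\D_t\log y_{j,s}\,\dd s+\xi_T\big(X_T^{x,1}-\Gamma^{x,1}\big)\D_t\log\xi_T.
\]

Choose increasing compact sets $K_k$ whose interiors cover $\cR$. Let $\Xi:\R^n\to[0,1]$ be smooth, compactly supported and equal to one near the origin. Let $\vartheta_k$ be smooth functions on $\R_+$ that vanish near zero, with $0\le\vartheta_k'\le1$ and $\vartheta_k'\to1$ on $(0,\infty)$. For fixed $s$ apply Lemma \ref{lem:3} with
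\[
\nu=w|_{K_k},\qquad Z=\log y_s,\qquad\rho=\rho_s,\qquad f(z,\mu)=\Xi(z/k)\,\vartheta_k\big(\Phi_s(e^z,\mu)\big).
\]
By Lemma \ref{lem:1}(ii), $f$ vanishes for small $|\mu|$, and on its support $\psi$ stays in a compact subset of $\R^n_{++}$. So the hypotheses hold with $f'=\Xi(z/k)\vartheta_k'(\Phi_s)\varphi_s$.

By Lemma \ref{lem:1}(i), (iii) and (iv), the resulting variable $F_k$ satisfies
\[
|F_k|+\|\D F_k\|\le C(1+\eps)\Lambda\bar\Phi_s.
\]
The right side is integrable for a.e.\ $s$. For fixed $\omega$ and large $k$, the measure $w_s^{x_0,1}$ is carried by $K_k$, and $\Xi(\cdot/k)=1$ near $Z$. The factor $\vartheta_k'$ tends to one at nonzero measures. At the zero measure $\Phi$, $\nabla_y\Phi$ and $\varphi$ all vanish.

We now use dominated convergence twice, first in the inner integrals by Lemma \ref{lem:1}(iii) and (iv), and then in $\omega$. Since $\D$ is closed in $L^1$, the variable $\int_{A_\eps}\Phi_s(y_s,w_s^{x,1})\dd x$ lies in $\DD^{1,1}$. Its derivative is given by the formula of Lemma \ref{lem:3} without the cutoffs.

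The bound $C(1+\eps)\Lambda\bar\Phi_s$ is $\MM$-integrable, so the closed operator $\D$ commutes with integration over $s$. The bequest is treated in the same way, with $Z=\log\xi_T$, the measure $T^{-1}\dd s\,w(\dd i)$ on $[0,T]\times K_k$, and the field $(s,i)\mapsto\rho_s(i)$. Its marginal cost $\varphi$ is $\Gamma U'(X_T)$, which gives the second term of (\ref{4.1}). Adding the two parts and using $\D_tF=0$ for $\mathcal F_s$-measurable $F$ and $t>s$, we obtain (\ref{A.4}). By (\ref{A.3}), $\|B^\eps\|\le C\eps^{-1}\Lambda\bar M$, so $\E_tB_t^\eps$ is finite a.e.

\emph{Step 2.} In case (a), Fubini's theorem gives $w(\rho_s=0)=0$, $\MM$-a.e. Hence $w_s^{x,1}\to w_s$ in total variation as $x\uparrow0$. In case (b) the same holds as $x\downarrow0$, by continuity of finite measures. Lemma \ref{lem:1}(i)--(iii) and dominated convergence now give
\[
\E|M^\eps-M^w|\to0,\qquad\E\Big\|\frac1\eps\int_{A_\eps}\Theta^x\dd x-\Theta^0\Big\|\to0.
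\]
The Clark--Ocone formula in $\DD^{1,1}$ and (\ref{A.4}) give
\[
\E_tB_t^\eps=\phi[M^\eps]_t-\E_t\Big[\frac1\eps\int_{A_\eps}\Theta_t^x\dd x\Big].
\]
The first term on the right converges in $\MM$-measure by (\ref{2.1}), and the second converges in $L^1(\MM)$. So the limit in (\ref{4.2}) exists and equals $\phi[M^w]_t-\E_t\Theta_t^0$.

\emph{Step 3.} By (\ref{2.2}), $\xi_t\sigma_t^\intercal(\Pi_t^w-\Pi_t^{(\maltese)})=\xi_tX_t^w\theta_t+\E_t\Theta_t^0$. In $\Theta^0_t$ substitute
\[
\D_t\log\xi_s=-\theta_t-H_{t,s},\qquad\D_t\log y_{j,s}=\D_t\log\xi_s+\D_t\log P_{j,s}.
\]
Each resulting term has a finite conditional expectation, because $|\gamma_j|\le Lc_j^w$, $\Gamma\le LX_T^w$, $\E[\Lambda M^w]<\infty$, and $\theta_t$ is $\mathcal F_t$-measurable. By the first identity in (\ref{2.2}), the terms in $\theta_t$ combine to give $\Pi^{(\theta)}$. The others give $\Pi^{(H)}$ and $\Pi^{(P)}$. This proves (ii).

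The first claim of (iii) holds because $\E M^w=X_0$. For the second, $w$ is finite and $\cR$ is compact. Lemma \ref{lem:1}(iii) and (\ref{A.1}) with $c=\1$ give
\[
\Phi_s(y_s,w_s^{x_0,1})\le2^{L+1}\Phi_s(y_s,w)\le C\exp\big((L+1)|\log y_s|_\infty\big),
\]
and similarly for the bequest. Thus $M(a^{x_0,1})\in L^2$, and (b) follows from the Cauchy--Schwarz inequality.
\end{proof}

\noindent\textbf{Theorem \ref{thm:3}}
\begin{proof}
Suppose first that $w_k\to w$ vaguely, with all of these weights in $\W$. By Lemma \ref{lem:2}(i) and Scheff\'e's lemma,
\[
R_k:=\int_0^T|\ip{y_s}{c_s^{w_k}-c_s^w}|\dd s+\xi_T|X_T^{w_k}-X_T^w|\to0\quad\text{in }L^1.
\]
Hence $M^{w_k}\to M^w$ in $L^1$. By Doob's inequality, $\sup_t\xi_t|X_t^{w_k}-X_t^w|\le\sup_t\E_tR_k\to0$ in probability. Then (\ref{2.1}) and (\ref{2.2}) give $\Pi^{w_k}\to\Pi^w$.

(i) By Lemma \ref{lem:2}, a subsequence converges to some $w\in\W_\le$, and its outlays converge a.s. Uniform integrability gives $w\in\W$, and the first paragraph applies.

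(ii) If $\cR$ is compact, the masses of the weights in $\W$ are bounded by Lemma \ref{lem:2}(ii). Their outlays are uniformly integrable by Lemma \ref{lem:2}(iii), so (i) applies to every sequence.

(iii) It suffices to show that the weights in question are vaguely dense in $\W$. We approximate in two stages. A general $w\in\W$ is the limit of $w_k':=w|_{K_k}$, with $K_k$ as in the previous proof. A compactly supported $w\in\W$ is the limit of
\[
w_k':=\sum_l\frac{\int e_{k,l}\,\dd w}{\int e_{k,l}\,\dd w_0}\,e_{k,l}\,w_0.
\]
Here $(e_{k,l})_l$ is a finite family of nonzero, nonnegative continuous functions that sum to one on $\mathrm{supp}\,w$. Their supports have diameter at most $1/k$ and lie in a fixed compact set.

In both stages $\E M^{\lambda w_k'}\to\E M^{\lambda w}$ for every $\lambda>0$ by dominated convergence. The domination comes from Lemma \ref{lem:1}(i) and (iii) in the first stage and from Lemma \ref{lem:2}(iii) in the second. The limit is strictly increasing in $\lambda$ and equals $X_0$ at $\lambda=1$. So the constants $\lambda_k$ with $\lambda_kw_k'\in\W$ tend to one, and $\lambda_kw_k'\to w$. Metrizability lets us combine the two stages.
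\end{proof}

\noindent\textbf{Corollary \ref{cor:1}}
\begin{proof}
The variable $W_{m,s}$ is Gaussian and independent of $\rho_s^\circ(i)$, and $\partial\I_s\subseteq\{\rho_s=0\}$. So Assumption \ref{as:2} and condition (a) hold.

The measure $w_s^{\rho_s(i),\alpha}$ is unchanged when a constant is added to $\rho_s$. Since $U\equiv0$, it follows that $\Delta_s(i)$ depends only on the first $m-1$ coordinates of $W$. The same is true of $v_{t,s}(i)$. Conditioning on these coordinates and on $\mathcal F_t$ replaces $\eps^{-1}1_{\{\rho_s(i)\in A_\eps\}}$ in (\ref{4.2}) by
\[
\frac1\eps\int_0^\eps\mathsf n_{s-t}\big(\rho_s^\circ(i)-W_{m,t}+x\big)\dd x.
\]
This converges to the asserted kernel and is at most $(s-t)^{-1/2}$. By Lemma \ref{lem:1}(iv), $\int|\Delta_s|\dd w\le C\Phi_s(y_s,w)$, which is $\MM$-integrable by Lemma \ref{lem:2}(iii). Since $\int_0^s(s-t)^{-1/2}\dd t\le2\sqrt T$, dominated convergence in $(t,\omega,s,i)$ finishes the proof.
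\end{proof}

\noindent\textbf{Proposition \ref{pro:2}}
\begin{proof}
Here $H=0$, $\D\log P=0$ and $\gamma=c^w/p$. So the first three components sum to $\theta X^w/(p\sigma)$. For $\nu\ne0$,
\[
\varphi_s(y_s,\nu,i)=\frac{\xi_s\zeta_s}p\Big(\chi_i\Big(\int\chi\,\dd\nu\Big)^{1/p-1}+|\nu|^{1/p-1}\Big).
\]
By the chain rule for Stieltjes measures, the image of $\Delta_s(i)w(\dd i)$ under $x=(i-1)/\lambda$ is $\xi_s\zeta_s\dd G(x)$. At an atom, the average over $\alpha$ produces exactly the jump of $G$. Also $v_{t,s}=\D_tW_s^\uparrow=1_{\{W_s^\uparrow>W_t^\uparrow\}}$ and $\xi_s\zeta_s=e^{-\kappa s+bW_s-b^2s/2}$.

The Markov property and the joint density of $(W_s^\uparrow,W_s)$ show that the conditional expectation in (\ref{4.2}) equals
\[
\xi_t\zeta_t\int\frac1\eps\int_x^{x+\eps}1_{\{z>W_t^\uparrow\}}\,k_{T-t}(z-W_t)\,\dd z\,\dd G(x).
\]
The function $k_h$ is continuous, positive and integrable on $\R_+$. It decreases to zero for large $z$, because the logarithmic $z$-derivative of its integrand is $(z+x)^{-1}-(z+x)/s+b$. Bounded convergence on compact sets and monotone convergence on the tail give (\ref{4.3}).

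By the Markov property again, $\sigma\Pi_t^w/\zeta_t=\Psi(t,W_t,W_t^\uparrow)$, where
\[
\Psi(t,x,z):=\frac\theta p\int_0^\infty G\big(z\vee(x+x')\big)k_{T-t}(x')\dd x'+\int_{[z,\infty)}k_{T-t}(x'-x)\,\dd G(x').
\]
The pair $(W_t,W_t^\uparrow)$ has a positive density on $\{x<z,\ z>0\}$. So $\Pi^w$ determines $\Psi$ a.e.\ on that region, and both integrals are finite a.e. As $x\to-\infty$, both integrands eventually decrease. For a.e.\ $(t,z)$ we therefore have
\[
\Psi(t,x,z)\longrightarrow\frac\theta p\,G(z)\int_0^\infty k_{T-t}(x')\dd x'.
\]
Since $\theta\ne0$ and $G$ is right-continuous, $\Pi^w$ determines $G$ on $(0,\infty)$.

The function $G$ is bounded exactly when $w$ is finite. It is locally absolutely continuous on $(0,\infty)$ exactly when both of its monotone summands are, that is, when $w$ is absolutely continuous on $(1,\infty)$. This proves the two distinctions. Finally, $G$ has at most polynomial growth for $\delta_0+\delta_2$ and for Lebesgue measure, so both have finite positive cost. The cost is homogeneous of degree $1/p$ in $w$, so each has a multiple in $\W$.
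\end{proof}

\end{document}
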